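# Second Moments and Escape Dynamics in Least Squares Learning

Claude

*Autonomous unpublished manuscript*

An agent who learns by constant gain least squares updates both his coefficients and the matrix of second moments that weights his data. This paper shows how movements in that matrix carry beliefs away from equilibrium. I study correctly specified, E-stable linear models with bounded i.i.d. shocks and $d$ bounded i.i.d. regressors satisfying a density condition. For small gains the time to escape a distance $r$ is exponential in the inverse gain, and I find how the exponent grows as $r\to\infty$. If expectations feed back on all coefficients with a common strength $\alpha$, the exponent is of order $(\log r)^2$ for $\alpha\le (d+1)/(2d)$ and of order $\log r$ for larger $\alpha$. For every other feedback matrix it is asymptotic to $(\log\log r)^2$. In this last case all moments of beliefs of order above one diverge at every fixed gain, although for small gains there is a stationary distribution with a finite mean.

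## 1. INTRODUCTION

This paper studies a source of large fluctuations which is built into least squares learning. An agent who estimates a regression recursively revises two objects: the coefficients, and an estimate $R$ of the second moments of the regressors. The second usually receives little attention. With exogenous regressors it converges on its own, and then cancels from the differential equation which decides stability (Marcet and Sargent, 1989, and Evans and Honkapohja, 2001). I ask whether it is equally harmless for *escape dynamics*, the rare large departures from equilibrium studied by Sargent (1999).

The question arises from Williams (2019). He gives the recursion for $R$ its own speed $\phi$, so that $\phi=1$ is least squares and $\phi=0$ is a gradient rule. He then represents an escape by the cheapest pair of perturbations, one to the coefficients and one to $R$. Both of his examples set $\phi=0$, which shuts down the second perturbation, and he traces the prominent escapes in his monopoly model to misspecification. Here I keep the second perturbation and remove the misspecification.

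My setting is a linear model whose true coefficients respond to the perceived ones through a feedback matrix $T$. The equilibrium is unique and globally stable under the mean dynamics. Shocks and regressors are bounded and i.i.d., and the random regressors have a density which is bounded, and bounded away from zero near the origin. No projection facility is imposed.

My first result gives the growth of the escape cost with the distance $r$ for every E-stable $T$ and every $\phi>0$. There are three regimes. Under least squares with $d$ regressors and $T=\alpha I$, the cost is of order $(\log r)^2$ if $\alpha\le(d+1)/(2d)$. Above this threshold it drops to order $\log r$, because a cycle in the second moments can then multiply the agent's error, and the cycle can be repeated. If $T$ is not a multiple of the identity, however small it may be, the cost is asymptotic to $(\log\log r)^2$.

My second result holds the gain fixed. If $T$ is not a multiple of the identity, then at every gain all moments of beliefs of order above one diverge. For small gains beliefs nonetheless settle into a stationary distribution with a finite mean. The tail index is thus exactly one, whatever the other parameters. If $T$ is a multiple of the identity, any given moment is finite once the gain is small enough. As an application, a simple asset pricing model with bounded fundamentals has prices with infinite long-run variance.

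The closest earlier results are the control problem of Williams (2019), which I solve here for large distances, and the power law which Benhabib and Dave (2014) derive for a scalar gradient rule. Their tail index depends on the gain and the structural parameters. Neither paper examines the mechanism studied here, and Section 5.3 discusses other related work.

Section 2 sets out the model. Section 3 treats the escape cost and Section 4 the long-run distribution. Section 5 gives two examples, and the proofs are in the appendix.

## 2. THE MODEL

### 2.1. The Basic Setup

At each date $n$ an agent observes regressors $x_n\in\mathbb R^d$ and forecasts a scalar $z_{n+1}$ by $\gamma_n'x_n$. His beliefs affect the outcome through the actual law of motion:

$$z_{n+1}=(\mu+T\gamma_n)'x_n+\sigma W_{n+1}.\tag{1}$$

The rational expectations equilibrium is $\bar\gamma=(I-T)^{-1}\mu$. I call the feedback *uniform* if $T=\alpha I$ for some scalar $\alpha$, and I maintain the following conditions throughout.

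**ASSUMPTION 2.1.**

1. *Every eigenvalue of $T$ has real part less than one (E-stability).*
2. *The $x_n$ are i.i.d. with $|x_n|\le1$. Either all $p=d$ entries are random, or the first is a constant $\iota>0$ and the other $p=d-1\ge1$ are random. The random entries have a bounded joint density, which is bounded away from zero near the origin.*
3. *The $W_n$ are i.i.d., independent of the regressors and bounded, with mean zero and positive variance, and $\sigma>0$.*

The bound of one on $|x_n|$ is a choice of units. Let $\bar M=Ex_nx_n'$, and let $\mathcal A$ be the affine space of symmetric matrices, restricted to have first diagonal entry $\iota^2$ when there is an intercept.

### 2.2. Adaptation

Beliefs follow the rule in Williams (2019), with gain $\varepsilon>0$:

$$\gamma_{n+1}=\gamma_n+\varepsilon R_n^{-1}x_n(z_{n+1}-\gamma_n'x_n),\qquad R_{n+1}=R_n+\varepsilon\phi(x_nx_n'-R_n).\tag{2}$$

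Unless stated otherwise, $\phi>0$ and $\varepsilon\phi<1$, and $R_0\in\mathcal A$ satisfies $0<R_0\le I$. It is convenient to define:

$$u_n=\gamma_n-\bar\gamma,\qquad \eta=\varepsilon\phi,\qquad C=(I-T)/\phi,\qquad w_n=\sigma W_n/\phi .$$

Then (1)-(2) become:

$$u_{n+1}=u_n+\eta R_n^{-1}x_n(w_{n+1}-x_n'Cu_n),\qquad R_{n+1}=(1-\eta)R_n+\eta x_nx_n'.\tag{3}$$

On the time scale $t=n\eta$, the mean dynamics are $\dot u=-R^{-1}\bar MCu$ and $\dot R=\bar M-R$. They converge to $(0,\bar M)$ from any initial state, for every $\phi>0$.

## 3. ESCAPE DYNAMICS

### 3.1. The Control Problem

The data enter (3) only through $x_nx_n'$ and $x_nw_{n+1}$. During an escape their local averages $(M,m)$ depart from $(\bar M,0)$, and beliefs obey:

$$\dot u=R^{-1}(m-MCu),\qquad \dot R=M-R.\tag{4}$$

The flow cost of such a departure is the Legendre transform:

$$L(M,m)=\sup_{A,a}\left\{\operatorname{tr}(AM)+a'm-\log E\exp(x'Ax+a'x\,w)\right\}.$$

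The cost of a path is $J=\int_0^{t_1}L(M,m)\,dt$, and the *escape cost* for distance $r$ is:

$$\bar S(r)=\phi^{-1}\inf\{J:\ u(0)=0,\ R(0)=\bar M,\ |u(t_1)|\ge r,\ t_1<\infty\}.\tag{5}$$

Williams's perturbations are an invertible affine function of $(M,m)$, so this is his problem with the horizon and the terminal value of $R$ left free. The factor $\phi^{-1}$ converts to his time scale. Since the set $\{|u|<r\}$ is not compact in $(u,R)$, I verify directly that (5) governs the escape times.

**PROPOSITION 3.1.** *Under Assumption 2.1, start (2) at $(\bar\gamma,\bar M)$ and let $\tau^\varepsilon=\varepsilon\inf\{n:|u_n|\ge r\}$. Then for all $r>0$ and $\delta>0$:*

$$\lim_{\varepsilon\to0}P\left(\bar S(r)-\delta\le\varepsilon\log\tau^\varepsilon\le\bar S(r+)+\delta\right)=1 .$$

*Proof.* See Appendix A.2. ∎

The function $\bar S$ is nondecreasing, so it equals its right limit $\bar S(r+)$ at all but countably many $r$.

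### 3.2. Characterizing the Escape Cost

For uniform feedback $T=\alpha I$, define:

$$\chi=\frac{1-\alpha}{\phi},\qquad k=1-2\chi,\qquad \alpha^*=1-\frac{\phi(d-1)}{2d}.$$

Thus $C=\chi I$ and $k<1$, and $\alpha\le\alpha^*$ is equivalent to $kd\le1$. Write $k_+=\max\{k,0\}$.

A *loop* is a path of finite cost with $m=0$ which returns $R$ to its initial value. A loop acts linearly on $u$, and its *amplification* $\rho$ is the spectral radius of this map.

**THEOREM 3.1.** *Suppose that Assumption 2.1 holds and $\phi>0$. Then as $r\to\infty$:*

*1. If $T=\alpha I$ with $\alpha\le\alpha^*$, then:*

$$\bar S(r)\sim\frac{(\log r)^2}{\phi\,[1+(p-1)k_+^2]} .$$

*2. If $T=\alpha I$ with $\alpha^*<\alpha<1$, then $\bar S(r)\sim\kappa\log r$ with $0<\kappa<\infty$. Here $\phi\kappa$ is the infimum of $J/\log\rho$ over loops with $\rho>1$.*

*3. If $T$ is not a multiple of the identity, then:*

$$\bar S(r)\sim\frac{(\log\log r)^2}{\phi}.$$

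*Proof.* See Appendices A.3 and A.4. ∎

Part (1) shows that the leading constant does not involve the shock variance, and depends on the regressors only through their number. Part (2) shows that the order of the cost changes abruptly at $\alpha^*$. For least squares $\alpha^*=(d+1)/(2d)$, which is the E-stability bound when $d=1$ and falls to $1/2$ as $d$ grows. Part (3) shows that for all other feedback matrices the cost is almost flat in the distance. Its leading term does not depend on $T$.

For comparison, take uniform feedback with $\phi=0$ and $R=\bar M$, and let $m$ be the local average of $\sigma xW$. On the time scale $n\varepsilon$ we then have:

$$\frac{d}{dt}u'\bar Mu=2u'm-2(1-\alpha)u'Mu\le\frac{m'M^{-1}m}{2(1-\alpha)} .$$

Hoeffding's lemma bounds $L$ below by a multiple of $m'M^{-1}m$. So with fixed weights the escape cost is at least of order $r^2$.

### 3.3. How Second Moments Move Beliefs

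The proof identifies the paths behind these rates. All of them start with a spell in which the regressors are nearly collinear. Shrinking an eigenvalue of $R$ by a factor $e^{-\ell}$ takes about $\ell$ units of time and costs about $\ell^2/4$. An ordinary run of shocks can then move the coefficient in that direction by about $e^{\ell/2}$, which accounts for the order $(\log r)^2$.

With uniform feedback the natural measure of the error is $V=u'Ru$, which satisfies:

$$\dot V=2u'm+k\,u'Mu-V.\tag{6}$$

If $k>0$, variation in the regressors along the direction of the error raises $V$. Suppose that the random regressors are quiet for a time $\ell$ and then return to normal one at a time. A small loop in $R$ rotates $u$, so the error can be lined up with each regressor before it returns. The whole cycle multiplies $V$ by roughly $e^{(kd-1)\ell}$, with no help from the shocks. When $kd\le1$ no cycle can raise $V$, because $V/(\det R)^{k_+}$ is then nonincreasing whenever $m=0$.

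With nonuniform feedback there is a faster mechanism. A large error in a direction which the data barely explore has little effect on forecasts. But $T$ maps it into a direction which the data do explore, where it has a large effect on outcomes. The agent attributes that effect to the small movements of the nearly collinear regressors. His error can then grow at a *rate* of order $e^{\ell/2}$, so $\ell\approx2\log\log r$ is enough to escape.

## 4. THE LONG-RUN DISTRIBUTION

Theorem 3.1 first sends the gain to zero and then lets the distance grow. The last mechanism also operates at a fixed gain. Keeping the regressors within $\delta$ of a hyperplane has probability of order $\delta$ per period, while the error is multiplied by order $1/\delta$ per period. These two effects balance at the first moment.

**THEOREM 4.1.** *Suppose that Assumption 2.1 holds and $\phi>0$.*

*1. Let $T$ not be a multiple of the identity. Then for every gain with $0<\varepsilon\phi<1$, every initial state, every vector $f\ne0$ and every $s>1$:*

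$$\lim_{n\to\infty}\frac1n\log E|f'\gamma_n|^s=+\infty .$$

*Moreover $E|f'\gamma|^s=\infty$ under any stationary distribution.*

*2. For all sufficiently small $\varepsilon$, the process $(\gamma_n,R_n)$ converges in distribution from every initial state to a unique stationary distribution. Under it $E|\gamma|<\infty$ and $E\gamma=\bar\gamma$.*

*3. Let $T=\alpha I$. Then for each $s\ge1$ the stationary distribution has $E|\gamma|^s<\infty$ for all sufficiently small $\varepsilon$.*

*Proof.* See Appendix A.5. ∎

Parts (1) and (2) show that with nonuniform feedback and a small gain, each coefficient has a mean and no moment of any higher order. Part (3) shows that uniform feedback is the only exception. The cause is the updating of $R$: with $\phi=0$ and $R=\bar M$, every moment is finite for small gains, whatever the E-stable $T$ (see the end of Appendix A.5).

These results concern extreme tails. They are consistent with the usual normal approximation for small gains, and the events behind them may be far too rare to appear in a simulation. They do show that the variance of the normal approximation need not approximate the long-run variance of beliefs.

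## 5. EXAMPLES

### 5.1. A Model with Current Expectations

The cobweb and aggregate supply models have the reduced form (see Bray and Savin, 1986):

$$z_{n+1}=\mu'x_n+\alpha\tilde E_nz_{n+1}+\sigma W_{n+1},$$

where $\tilde E_nz_{n+1}=\gamma_n'x_n$. Feedback is uniform, and the equilibrium is E-stable for all $\alpha<1$. Under least squares with an intercept and one other regressor, the escape cost is asymptotic to $(\log r)^2$ for $\alpha\le3/4$, and is of order $\log r$ for $\alpha>3/4$.

The threshold counts every regressor, including those whose equilibrium coefficients are zero. If $\alpha=0.6$, an agent with an intercept and four other regressors is in the first regime. One more irrelevant variable puts him in the second, although it changes neither equilibrium outcomes nor E-stability.

### 5.2. An Asset Pricing Model

Now let $x_n=(\iota,\xi_n)'$, where $\xi_n$ is dividend news with mean zero, and let the price satisfy:

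$$z_{n+1}=\mu'x_n+b\,\tilde E_nz_{n+2}+\sigma W_{n+1},\qquad 0<b<1 .$$

The agent knows that future news has mean zero, so $\tilde E_nz_{n+2}=\iota\gamma_{1n}$ and $T=\operatorname{diag}(b,0)$. Feedback is nonuniform for every $b$, and the least squares escape cost is asymptotic to $(\log\log r)^2$.

The price differs from $b\iota\gamma_{1n}$ by a bounded amount. By Theorem 4.1 its variance diverges at every gain, and for small gains its stationary distribution has tail index one. Under rational expectations the price is bounded.

The mechanism is easy to see here. Suppose that the news stays close to one nonzero value. The agent explains any change in price by a tiny change in the news, and so estimates a steep slope. Extrapolating to the mean of the news, he makes a large revision to his long-run forecast. This moves the price again, and the process feeds on itself.

### 5.3. Interpretation and Relation to the Literature

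Cho, Williams, and Sargent (2002) and Kolyuzhnov, Bogomolova, and Slobodyan (2014) analyze escapes under least squares in a misspecified model of inflation. Slobodyan, Bogomolova, and Kolyuzhnov (2006) find that least squares and gradient learning behave very differently in that model. My results show a difference between the two rules under correct specification. They concern distant escapes, and so do not contradict Williams's view that misspecification lies behind the prominent ones.

Li and Wu (2026) show that stochastic gradient descent can have a Gaussian small-step limit and no stationary moments. Their examples rely on persistent extremes of unbounded regressors. Here the data are bounded and i.i.d., and the loss of moments comes from the interaction of feedback with estimated weights.

Several ingredients are borrowed. The danger of discounting poorly excited data is well known in adaptive control (see Anderson, 1985). The use of $u'Ru$ together with $\det R$ goes back to Lai and Wei (1982). For least squares with forecast feedback and decreasing gain, Zenner (1995) proves consistency with nonstationary regressors, and the value $1/2$ is familiar from Marcet and Sargent (1995) as the point at which convergence slows. Rotating a vector by small loops is a standard device in geometric control (see Montgomery, 2002). To my knowledge the three escape rates, the threshold $\alpha^*$ and the unit tail index are new.

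## 6. CONCLUSION

I have shown that the estimated second moment matrix, which has no bearing on the stability of the mean dynamics in these models, governs the cost of distant escapes. With uniform feedback, cycles in this matrix amplify errors beyond a threshold which depends on the number of regressors. With any other feedback, nearly collinear data make distant escapes almost equally costly and leave beliefs without a long-run variance. The proofs use bounded i.i.d. data, and I have not treated serially correlated or endogenous regressors.

## APPENDIX A

Below, $K$ and $c$ denote large and small positive constants which may change from line to line. The $e_i$ are the coordinate vectors, and $\bar w$ is a bound on $|w_n|$. By E-stability there is an inner product with $\langle u,Cu\rangle_*\ge c|u|_*^2$.

### A.1. PRELIMINARY RESULTS

For all unit vectors $e$ and all $t>0$:

$$P(|e'x|\le t)\le Kt.\tag{A.1}$$

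Indeed $e'x$ has a uniformly bounded density unless there is an intercept and $e$ is close to $\pm e_1$. In that case $|e'x|\ge\iota/2$.

**LEMMA A.1.** *Let $\mathcal M=\{M:L(M,0)<\infty\}$.*

1. *If $L(M,m)<\infty$, then $M\in\mathcal A$, $0<M\le I$ and $m'M^{-1}m\le\bar w^2$. Moreover:*
$$L(M,m)\ge L(M,0)\ge\max\{c|M-\bar M|^2,\ -\tfrac12\log\det M-K\}.$$
2. *The set $\mathcal M$ is convex and open in $\mathcal A$. On it $L(\cdot,0)$ is continuous, with compact sublevel sets. Also $L$ is finite and continuous near $(\bar M,0)$ in $\mathcal A\times\mathbb R^d$.*
3. *There is a $\delta_0>0$ with the following property. If $M\in\mathcal A$ is positive definite, its block for the random regressors has norm at most $\delta_0$, and $m'M^{-1}m\le\delta_0$, then $L(M,m)\le-\frac12\log\det M+K$.*

*Proof.* (1): Finite cost places $(M,m)$ in the closed convex hull of the support of $(xx',xw)$. This gives $M\in\mathcal A$, $0\le M\le I$, and $2a'm\le a'Ma+\bar w^2$ for all $a$. By Jensen's inequality the supremum defining $L(M,0)$ may be restricted to $a=0$, so $L(M,m)\ge L(M,0)$. Hoeffding's lemma gives the quadratic bound.

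For the other bound take $A=-\frac12(M+\delta I)^{-1}$. Then $\operatorname{tr}(AM)\ge-d/2$, and the bounded density gives $Ee^{x'Ax}\le K\det(M+\delta I)^{1/2}$. Letting $\delta\to0$ yields the bound and shows that $M>0$.

(2): The Legendre transform for a bounded random vector is convex with compact sublevel sets. It is finite and continuous on the relative interior of the convex hull of the support, which contains the mean. It is infinite at a boundary point whose supporting hyperplane has probability zero. A nonzero polynomial in the random regressors vanishes with probability zero, so $xx'$ gives no mass to any hyperplane of $\mathcal A$. Finally, the affine hull of $(xx',xw)$ is $\mathcal A\times\mathbb R^d$ because $w$ is nondegenerate and independent of $x$.

(3): By Jensen's inequality, $L(M,m)$ is at most the relative entropy of any law of $(x,w)$ with moments $(M,m)$. Let the random regressors be uniform on the ellipsoid for which $Exx'=M$. For small $\delta_0$ it lies where the density is bounded below. Its volume is proportional to $(\det M)^{1/2}$, and on it $x'M^{-1}x\le d+2$. Given $x$, reweight the law of $w$ by $1+w\,m'M^{-1}x/Ew^2$, which lies in $[0,2]$ for small $\delta_0$. This law has the required moments and entropy. ∎

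By part (2), $R$ can be moved between any two points of a compact subset of $\mathcal M$ with $m=0$, in bounded time and at bounded cost. It suffices to follow the segment so slowly that $M=R+\dot R$ stays in a compact subset of $\mathcal M$.

Along a path of finite cost, let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $-\log R$, and let $\lambda_i^*$ be their maxima over the path. Put $D=-\log\det R$ and $\nu=\operatorname{tr}(R^{-1}M)$, so that $\dot D=d-\nu$. Since $e^tR$ is nondecreasing, each $\lambda_i$ rises at most at unit speed. With an intercept, $\lambda_d\le K$.

**LEMMA A.2.** *A path of cost $J$ with $R(0)=\bar M$ satisfies:*

$$J\ge\tfrac14\sum_i(\lambda_i^*-K)_+^2.\tag{A.2}$$

*For $\delta>0$, let $\mathcal B$ be the set of dates at which $|M-\bar M|>\delta$ or $|R-\bar M|>\delta$. Then:*

$$\int_{\mathcal B}(1+\nu)\,dt\le K_\delta J.\tag{A.3}$$

*Proof.* We have $-\log\det M=D-\log\det(R^{-1}M)\ge D+d-\nu=D+\dot D$. Hence $L\ge\frac12(D+\dot D-K_1)$ for some $K_1>D(0)$. The integral of $\dot D$ over $\{D>K_1\}$ is $(D(t_1)-K_1)_+\ge0$. Since $L\ge0$:

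$$J\ge\tfrac12\int(D-K_1)_+\,dt\ge\tfrac12\sum_i\int(\lambda_i-K_1)_+\,dt .$$

The speed limit on $\lambda_i$ now gives (A.2).

Next, $R-\bar M$ is the convolution of $M-\bar M$ with $e^{-t}$, so $\int|R-\bar M|^2\le\int|M-\bar M|^2\le KJ$. Thus $\mathcal B$ has measure at most $K_\delta J$, and $\{D>K_1\}$ has measure at most $KJ$. On $\{D\le K_1\}$, $\nu$ is bounded. Over $\{D>K_1\}$, the integral of $\nu=d-\dot D$ is at most $d$ times the measure of that set. This proves (A.3). ∎

**A normalization.** Suppose that feedback is nonuniform, and fix $f\neq0$. Choose $e$ close to $e_d$ which is not an eigenvector of $C$ and has $f'e\ne0$. Replace the last regressor by $e'x$ and rescale. This is a change of variables $x\mapsto\Pi x$ with $\|\Pi\|\le1$, under which:

$$u\mapsto(\Pi')^{-1}u,\qquad R\mapsto\Pi R\Pi',\qquad C\mapsto(\Pi')^{-1}C\Pi',\qquad f\mapsto\Pi f .$$

It preserves (3) and Assumption 2.1, and changes $|u|$ by a bounded factor. So with nonuniform feedback we may assume:

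$$g\equiv Ce_d-C_{dd}e_d\ne0,\qquad f_d\ne0.\tag{A.4}$$

### A.2. PROOF OF PROPOSITION 3.1

The argument is that of Freidlin and Wentzell (1998), with a truncation in $R$. Let $J_0=\phi\bar S(r)$ and $J_1=\phi\bar S(r+)$, which are finite by the constructions in Appendix A.4. Fix $0<\delta<1$. By (A.2), choose $\Lambda$ so that no path from the equilibrium of cost at most $J_1+2$ reaches $\lambda_1=\Lambda$.

Near the compact set $G=\{|u|\le r,\ e^{-\Lambda}I\le R\le I\}$, (3) is an Euler scheme for (4) with Lipschitz coefficients. It is driven linearly by the bounded i.i.d. vectors $(x_nx_n',x_nw_{n+1})$. Mogulskii's theorem (Dembo and Zeitouni, 1998, Theorem 5.1.2) gives a large deviation principle for their scaled partial sums in the uniform norm, with speed $1/\eta$ and rate $\int L$. The solution of (4) is jointly continuous in the initial state and the uniformly Lipschitz driving path, and the Euler error is $O(\eta)$. So the principle carries over to the stopped beliefs on bounded time intervals, uniformly over compact sets of initial states.

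By Lemma A.1(2) there is a small ball $B$ around $(0,\bar M)$ whose points can be joined to and from the center at cost below $\delta/4$. Divide the process into trials. A trial starts in $B$ and ends at the first visit to $B$ after one unit of time, or earlier if $|u|\ge r$ or $\lambda_1\ge\Lambda$.

The mean dynamics converge uniformly from $G$. Hence, over a long enough fixed interval, a trial survives with probability at most $e^{-c/\eta}$ from any state. By the Markov property there is a $t_2$ such that a trial outlasts $t_2$ with probability at most $e^{-(J_1+1)/\eta}$. For small $\eta$, a trial ends within $t_2$ at $\lambda_1\ge\Lambda$ with probability at most $e^{-(J_1+1)/\eta}$, and at $|u|\ge r$ with probability at most $e^{-(J_0-\delta/2)/\eta}$. A union bound over trials shows that, with probability tending to one, no escape occurs before time $e^{(J_0-\delta)/\eta}$.

Conversely, from each point of $B$ some path of cost below $J_1+\delta/2$ reaches $|u|>r$ within a fixed time $t_3$, and it avoids $\lambda_1=\Lambda$. So an escape follows a visit to $B$ within $t_3$ with probability at least $e^{-(J_1+3\delta/4)/\eta}$. With probability tending to one, none of the first $e^{(J_1+\delta)/\eta}$ trials outlasts $t_2$ or ends at $\Lambda$. Applying the Markov property at the start of every $\lceil t_3\rceil$th trial, we see that one of them ends in an escape with probability tending to one. Since $\eta=\varepsilon\phi$ and $\delta$ is arbitrary, the result follows. ∎

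### A.3. LOWER BOUNDS IN THEOREM 3.1

Take a path of cost $J$ from the equilibrium with $|u(t_1)|\ge r$, and define $\mathcal B$ using a small fixed $\delta$. By (A.2), $\lambda_1^*\le K+2\sqrt J$.

**Nonuniform feedback.** Since $R\le I$ and $\|R^{-1/2}MR^{-1/2}\|\le\nu$, we have:

$$\|R^{-1}M\|\le e^{\lambda_1/2}\nu,\qquad |R^{-1}m|\le\bar w\,e^{\lambda_1/2}\sqrt\nu .$$

Suppose that $|u|_*$ exceeds a large constant. Off $\mathcal B$, $R^{-1}M$ is close to $I$ and $R^{-1}m$ is bounded, so $|u|_*$ decreases. On $\mathcal B$ the derivative of $\log|u|_*$ is at most $Ke^{\lambda_1/2}(1+\nu)$. By (A.3), $\log r\le K(1+J)e^{\sqrt J}$. Hence $J\ge(1-o(1))(\log\log r)^2$.

**Uniform feedback.** Let $\omega=u'Mu/V\le\nu$. By (6) and Lemma A.1(1):

$$\frac d{dt}\log V\le k_+\omega-1+2\bar w\sqrt{\omega/V}.$$

Off $\mathcal B$, $\omega$ is close to one, and $k_+<1$. So there is a $V_0\ge1$ such that the right side is at most $-c+K(1+\nu)1_{\mathcal B}$ whenever $V\ge V_0$. Let $t_0\le t_1$ be the last date with $V\le V_0$. Integrating from $t_0$ and using (A.3) gives:

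$$\log V(t_1)\le K(1+J),\qquad \int_{t_0}^{t_1}(1+\nu)\,dt\le KJ.\tag{A.5}$$

As $r^2\le V(t_1)e^{\lambda_1^*}$, it follows for every $\alpha<1$ that:

$$J\ge c\log r-K.\tag{A.6}$$

Now let $kd\le1$ and put $Z=\sqrt V\,e^{k_+D/2}$. Using $\dot D=d-\nu$, on $[t_0,t_1]$ we have:

$$\dot Z\le\tfrac12(k_+d-1)Z+\bar w\sqrt\nu\,e^{k_+D/2}\le\bar w\sqrt\nu\,e^{k_+D/2}.$$

So by (A.5), $Z(t_1)\le K(1+J)\exp(\frac12k_+\sum_i\lambda_i^*)$. Also $|u|^2\le Ve^{\lambda_1}\le Z^2e^{(1-k_+)\lambda_1}$. Therefore:

$$\begin{aligned}2\log r&\le\lambda_1^*+k_+\sum_{i=2}^p\lambda_i^*+2\log(1+J)+K\\&\le2\sqrt{[1+(p-1)k_+^2]\,J}+2\log(1+J)+K,\end{aligned}$$

where the second line uses (A.2) and the Cauchy-Schwarz inequality. This is the lower bound in part (1).

### A.4. COMPLETING THE PROOF OF THEOREM 3.1

Let $R_*\in\mathcal A$ be diagonal, with entries $\delta_0/4$ for the random regressors. Each construction begins by moving $R$ to $R_*$ at bounded cost, keeping $u=0$. For diagonal $R\in\mathcal A$ with $0<R\le R_*$, call $\ell_i=\log(R_{*,ii}/R_{ii})$ the *depth* of coordinate $i$. All depths will be at most a large number $\ell$.

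I use the following operations, whose costs come from Lemma A.1(3). Unless otherwise stated, $M=R$ and $m=0$.

* *Compression.* Setting $M_{ii}=R_{ii}/\ell$ for a random coordinate raises its depth at rate $1-1/\ell$. Reaching depths $\ell_i\le\ell$, timed to finish together, takes at most $\ell+2$ units of time and costs at most $\frac14\sum\ell_i^2+O(\ell\log\ell)$.
* *Release.* Setting $M_{ii}=2R_{*,ii}$ returns the depth to zero within time $\log2$, at cost $O(\ell)$.
* *Seeding.* From $u=0$, choose $m=R(\dot u+Cu)$ so that $u(t)=t\,a\,e_d$ for one unit of time. The cost is $O(\ell)$ if $a$ is a small constant. With uniform feedback we may take $a=cR_{dd}^{-1/2}$, so that $V\ge c$ at the end.

With uniform feedback and $m=0$, (4) reads $\dot u=-\chi u-\chi R^{-1}\dot Ru$. If $R$ stays diagonal and $u$ is parallel to $e_i$, then $u$ stays parallel to $e_i$, and:

$$V(t)\ \text{ is proportional to }\ e^{-2\chi t}R_{ii}(t)^k.\tag{A.7}$$

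The last operation is rotation.

**LEMMA A.3.** *Let feedback be uniform with $k>0$, and let $d\ge2$. At any diagonal $R_0\in\mathcal A$ with $0<R_0\le R_*$, any $u\ne0$ can be turned to any direction by a loop. The loop lasts at most $K$, has $\frac12R_0\le M\le2R_0$, and multiplies $V$ by at least $c$. The constants do not depend on $R_0$.*

*Proof.* In the variables $R_0^{1/2}u$, $R_0^{-1/2}RR_0^{-1/2}$ and $R_0^{-1/2}MR_0^{-1/2}$, the equations are unchanged and the base point is $I$. Moving linearly from $R_1$ to $R_2$ in unit time multiplies $u$ by $e^{-\chi}(R_2^{-1}R_1)^\chi$, because the matrices $R^{-1}\dot R$ along the segment commute.

For $i<j$ let $A=e_ie_j'+e_je_i'$ and $B=e_je_j'$. Both have a zero first diagonal entry, so they respect the intercept. For small $a$ and $\delta>0$, the triangle $I\to I+aA\to I+\delta B\to I$ keeps $M$ close to $I$. It multiplies $u$ by $e^{-3\chi}\Gamma_{ij}(a)$, where:

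$$\begin{aligned}\Gamma_{ij}(a)&=(I+\delta B)^\chi\left[(I+\delta B)^{-1}(I+aA)\right]^\chi(I+aA)^{-\chi}\\&=I+\tfrac12\chi(1-\chi)\,a\delta\,(AB-BA)+O\big(|a|\delta(|a|+\delta)\big).\end{aligned}$$

Here $0<\chi<1/2$, and the matrices $AB-BA=e_ie_j'-e_je_i'$ span the antisymmetric matrices.

Fix a small $\delta$. For every unit vector $u$, the map from $(a_{ij})$ to the direction of $\prod_{i<j}\Gamma_{ij}(a_{ij})u$ then has a surjective derivative at zero. By the implicit function theorem and compactness of the sphere, small values of $(a_{ij})$ reach all directions within a fixed angle of $u$. A bounded number of repetitions reaches any direction. ∎

A rotation thus costs $O(\ell)$.

**Part (1).** Compress coordinate $d$ to depth $\ell$ and the other $p-1$ random coordinates to depth $k_+\ell$, and then seed. If $k>0$ and $p>1$, rotate $u$ to each of these other coordinates in turn and release it, and finally rotate back to $e_d$. By (A.7) each release multiplies $V$ by at least $ce^{k^2\ell}$. In all cases we end with:

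$$\log|u|^2\ge[1+(p-1)k_+^2]\,\ell-K,\qquad J\le\tfrac14[1+(p-1)k_+^2]\,\ell^2+O(\ell\log\ell).$$

Choosing $\ell$ so that $|u|\ge r$ gives the upper bound.

**Part (2).** Here $kd>1$. Start at $R_*$ with $u$ parallel to $e_1$. Compress all random coordinates to depth $\ell$, and release the first if it is random. Now $R_{11}$ has its initial value, so by (A.7) $V$ has been multiplied by at least $ce^{-2\chi\ell}$. For $i=2,\dots,d$, rotate $u$ to $e_i$ and release that coordinate, gaining a factor of at least $ce^{k\ell}$ each time. Then rotate back to $e_1$.

Since $-2\chi=k-1$, this loop multiplies $V$ by at least $ce^{(kd-1)\ell}$ and has $e_1$ as an eigenvector. So $\rho>1$ for large $\ell$, and $\kappa<\infty$.

Take any loop with $\rho>1$. At finite cost we can arrive at its base point with $u\neq0$ in any chosen direction. For a suitable direction, $n$ repetitions give $|u|\ge c\rho^n$. Hence $\limsup\bar S(r)/\log r\le\kappa$.

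For the converse, take a path which reaches $r$ at cost $J\le K\log r$. By (A.2) and (A.5), $\lambda_1^*=O(\sqrt{\log r})$ and $t_1-t_0=O(\log r)$. Thus $|u(t_0)|$ and $|R^{-1}m|$ are at most $r^{o(1)}$. By variation of constants, there are a date $s\in[t_0,t_1]$ and a solution of $\dot u=-\chi R^{-1}Mu$ whose $V$ grows by a factor of at least $r^{2-o(1)}$ between $s$ and $t_1$.

Fix a large $N$. By convexity, $L(R(t),0)\le\int_0^te^{t'-t}L(M(t'),0)\,dt'$, so $\int L(R(t),0)\,dt\le J$. Hence there is an $s_0\in[s-J/N,s]$ with $L(R(s_0),0)\le N$, where we take $s_0=0$ if $s\le J/N$.

Now form a loop with $m=0$. Move from $R_*$ to $R(s_0)$, and follow the given $M$ on $[s_0,t_1]$. Then set $M=\bar M$ for a fixed time, which brings $R$ near $\bar M$, and return to $R_*$. The added pieces take time and cost at most $K_N$. By (6), $e^tV$ is nondecreasing when $m=0$ and $k>0$. So this loop multiplies the $V$ of some initial vector by at least $r^{2-o(1)}e^{-J/N-K_N}$.

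A final rotation makes that vector an eigenvector. The resulting loop costs at most $J+K_N$ and has:

$$\log\rho\ge(1-o(1))\log r-\frac J{2N}-K_N .$$

Letting $r\to\infty$ and then $N\to\infty$ gives $\kappa\le\liminf\bar S(r)/\log r$. Finally, $\kappa>0$ by (A.6).

**Part (3).** Assume (A.4). Compress coordinate $d$ to depth $\ell$, call the resulting matrix $R_0$, and seed so that $u=ce_d$. In the variable $y=R_0^{1/2}u$, the matrix $C$ becomes:

$$R_0^{1/2}CR_0^{-1/2}=e^{\ell/2}\hat g\,e_d'+O(1),$$

where $\hat g=R_{*,dd}^{-1/2}R_*^{1/2}g$ is nonzero and $\hat g_d=0$.

Let $A=-a(e_d\hat g'+\hat ge_d')$ for a small fixed $a>0$. Hold $M=R_0^{1/2}(I+A)R_0^{1/2}$ and $m=0$ for one unit of time. This respects the intercept and costs $O(\ell)$. Then:

$$\dot y=e^{\ell/2}\psi(t)\,y_d+O(|y|),\qquad \psi(t)=-\left[I+(1-e^{-t})A\right]^{-1}(I+A)\hat g .$$

The last entry of $\psi(t)$ is $ae^{-t}|\hat g|^2+O(a^2)$, which exceeds some $\psi_0>0$ on $[0,1]$.

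Put $K_2=2\max|\psi|/\psi_0$. The path starts in the cone $|y|\le K_2y_d$. For large $\ell$ it cannot leave, since $K_2y_d-|y|$ has a positive derivative on the boundary. Inside the cone, $\dot y_d\ge\frac12\psi_0e^{\ell/2}y_d$. We therefore end with $u_d\ge c\exp(\frac12\psi_0e^{\ell/2})$. Taking $\ell=2\log\log r+K$ gives an escape at cost at most $(1+o(1))(\log\log r)^2$. ∎

### A.5. PROOF OF THEOREM 4.1

Let $\Phi_{n,j}$ be the ordered product of the matrices $I-\eta R_i^{-1}x_ix_i'C$ over $j\le i<n$. Then:

$$u_n=\Phi_{n,0}u_0+\eta\sum_{j=0}^{n-1}\Phi_{n,j+1}R_j^{-1}x_jw_{j+1}.\tag{A.8}$$

**Part (1).** Assume (A.4). Constants may now depend on $\eta$ and $s$, but not on the small number $\delta$ introduced below.

If $X$ has mean zero and is independent of $Y$, Jensen's inequality and the triangle inequality give $E|X+Y|^s\ge2^{-s}E|X|^s$. Applying this to (A.8), conditional on the regressors, we get for each $j<n$:

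$$E|f'\gamma_n|^s\ge c\,E\left|f'\Phi_{n,j+1}R_j^{-1}x_j\right|^s.\tag{A.9}$$

Let $\Delta=\operatorname{diag}(1,\dots,1,\delta)$, and write $x_n=\Delta\xi_n$, $R_n=\Delta\tilde R_n\Delta$ and $v_n=\tilde R_n^{-1}\xi_n$. Then $\tilde R_{n+1}=(1-\eta)\tilde R_n+\eta\xi_n\xi_n'$. In the variable $y=\Delta u$, the recursion without shocks is:

$$y_{n+1}=y_n-\eta\,v_n\,\xi_n'\left[\delta^{-1}ge_d'+O(1)\right]y_n.\tag{A.10}$$

Choose $d$ linearly independent values of the regressor vector with $g'\xi\ne0$, with their random entries inside a ball about the origin on which the density is bounded below. Surround them by cubes $B_0,\dots,B_{d-1}$ in the random coordinates. Take the cubes so small that $|g'\xi|\ge c$ on each, and $\sum_i\xi^i(\xi^i)'\ge cI$ whenever $\xi^i\in B_i$.

Consider the event that $\xi_n\in B_{n\bmod d}$ at each date. Since $\tilde R_0\le\delta^{-2}I$, there is a date $j=j(\delta)$ from which $cI\le\tilde R_n\le2I$. From that date on, require also that $|e_d'v_n|\ge c$. The coefficient of the last entry of $\xi_n$ in $e_d'v_n$ is $(\tilde R_n^{-1})_{dd}\ge1/2$, so for small $c$ this holds on at least half of the cube. Each period's requirements therefore have conditional probability at least $c\delta$.

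On this event $|v_n|\le K_3|e_d'v_n|$ for $n\ge j$, with $K_3$ independent of $\delta$. Suppose that $|y_n|\le2K_3|e_d'y_n|$. Then (A.10) gives:

$$y_{n+1}=-\eta\delta^{-1}(e_d'y_n)(g'\xi_n)\,v_n+O(|e_d'y_n|).$$

For small $\delta$, $y_{n+1}$ thus lies in the same cone, and $|e_d'y_{n+1}|\ge c\delta^{-1}|e_d'y_n|$. The vector in (A.9) starts from $y_{j+1}=\Delta R_j^{-1}x_j=v_j$, which is in the cone. In the cone $|f'\Delta^{-1}y|\ge c|y_d|$ for small $\delta$, because $f_d\neq0$. So for $n>j$:

$$E|f'\gamma_n|^s\ge c_\delta\left(c\,\delta^{1-s}\right)^n,$$

where $c_\delta>0$ does not depend on $n$ or the initial state. Letting $n\to\infty$ and then $\delta\to0$ proves the limit. Under a stationary distribution the left side is constant in $n$, so it must be infinite.

**Parts (2) and (3).** Define:

$$F(R)=\operatorname{tr}(\bar M^{-1}R)-\log\det(\bar M^{-1}R)-d\ \ge0 .$$

I consider three choices of a function $\mathcal N(u,R)$:

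* (i) $\mathcal N=|u|_*$, with $s=1$;
* (ii) $\mathcal N=(u'Ru)^{s/2}$, when feedback is uniform;
* (iii) $\mathcal N=1$.

Put $U=\mathcal Ne^{\beta F}$. A plus subscript denotes the value after one step of (3) with $w=0$, and $\eta\le1/2$. I show that for each large $\beta$ and all sufficiently small $\eta$:

$$EU_+\le(1-c\eta)U\ \text{ in cases (i) and (ii)},\qquad EU_+\le(1-c\eta)U+K\ \text{ in case (iii)}.\tag{A.11}$$

*Step 1: nearly singular $R$.* The constants in this step do not depend on $\beta$ or $\eta$. Let:

$$h=\eta x'R^{-1}x,\qquad q=\beta\eta\|R^{-1}\|,\qquad \bar q=\min\{q,1\}.$$

Since $\det R_+\ge(1-\eta)^d(1+h)\det R$, we have:

$$e^{\beta F(R_+)}\le e^{K\beta\eta}(1+h)^{-\beta}e^{\beta F(R)}.\tag{A.12}$$

If $e$ is a unit eigenvector for the smallest eigenvalue of $R$, then $\beta h\ge q(e'x)^2$. So for $\beta\ge2$, (A.1) gives:

$$E(1+h)^{-\beta/2}\le E\left[1+\tfrac12q(e'x)^2\right]^{-1}\le\min\{1-c\bar q,\ Kq^{-1/2}\}.\tag{A.13}$$

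In case (ii), $R_+\le(1+h)R$ and $|R^{1/2}u_+|\le(1+\chi h)|R^{1/2}u|$. Hence $\mathcal N_+\le(1+h)^{\beta/2}\mathcal N$ for large $\beta$. The same bound is trivial in case (iii).

In case (i), $\mathcal N_+\le(1+K\eta|R^{-1}x|)\mathcal N$, and:

$$\eta|R^{-1}x|\le\beta^{-1}\min\left\{q,\ \sqrt{q}\sqrt{\beta h}\right\}.$$

Because $\sqrt{\beta h}\,(1+h)^{-\beta/2}\le1$, the second bound in (A.13) yields:

$$E\left[\eta|R^{-1}x|(1+h)^{-\beta}\right]\le K\bar q/\beta .$$

For large $\beta$ this term is absorbed by the term $-c\bar q$ in (A.13).

Thus in all three cases $EU_+\le e^{K\beta\eta}(1-c\bar q)U$ for large $\beta$. With these constants, choose $K_4>\max\{(K+1)/c,\ \|\bar M^{-1}\|\}$. If $\|R^{-1}\|\ge K_4$ and $\beta\eta K_4\le1$, then $\bar q\ge\beta\eta K_4$, and so $EU_+\le e^{-\beta\eta}U$.

*Step 2: the remaining values of $R$.* The set $\{R\le I,\ \|R^{-1}\|\le K_4\}$ is compact and does not depend on $\beta$. On it $U$ and $U_+$ are bounded in case (iii), which completes that case. In cases (i) and (ii), a Taylor expansion gives, uniformly in $R$ and $u\ne0$:

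$$\frac{EU_+}{U}\le1+\eta\,[a(R)-\beta Q(R)]+O(\eta^2),\qquad Q(R)=\operatorname{tr}(\bar M^{-1}R+R^{-1}\bar M)-2d .$$

Here $a(R)$ is the maximum over $u\neq0$ of the derivative of $\log\mathcal N$ along the mean dynamics. It is continuous, and $a(\bar M)<0$. Also $Q\ge0$, with equality only at $\bar M$. So for large $\beta$ the bracket is negative throughout the compact set, which proves (A.11).

*Step 3: the stationary distribution.* Take $\beta\ge s$, and take $\eta$ so small that (A.11) holds, and also holds in case (iii) with exponent $\beta+s$. The latter bounds $Ee^{(\beta+s)F(R_j)}$ uniformly in $j$ from any fixed initial state. By Fatou's lemma this expectation is also finite for the stationary version $R_j=\eta\sum_{i\ge1}(1-\eta)^{i-1}x_{j-i}x_{j-i}'$.

We have $\|R^{-1}\|\le1/\det R\le Ke^{F(R)}$, and hence $|u|^s\le KU$. By (A.11) and (A.12):

$$E\left|\Phi_{n,j+1}R_j^{-1}x_j\right|^s\le K(1-c\eta)^{n-j}\,Ee^{(\beta+s)F(R_j)} .$$

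So the series in (A.8), extended to $j=-\infty$, converges in $L^s$. It defines a stationary solution with $Eu_n=0$ and a finite $s$th moment.

Now start the process from a fixed state at date $-n$. As $n\to\infty$, each term of the series for date $0$ converges almost surely to its stationary counterpart. The tails are uniformly small in $L^s$, and the term from the initial condition vanishes by (A.11). Thus the process converges in distribution from every initial state, which also gives uniqueness. Case (i) proves part (2), and case (ii) proves part (3). ∎

Finally, if $\phi=0$ and $R=\bar M$, a one-step Taylor expansion gives $E|u_+|_*^s\le(1-c\varepsilon)|u|_*^s$ for small $\varepsilon$, with the norm chosen for $I-T$. The same series argument then shows that each moment is finite for small gains.
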